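# A Short Proof of the Overlap Bound on the Convergence Rate of EM for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

Ma, Xu, and Jordan (2000) proved that the large-sample matrix governing the local convergence of the expectation-maximization (EM) algorithm for a gaussian mixture differs by $o(e^{0.5-\varepsilon})$ from its value for perfectly separated components, where $e$ measures the average overlap of the components. This article gives a short, self-contained proof from one classical identity for the Hessian, the triangle inequality, and Hölder's inequality. We use only part of the original hypotheses: the dimension and the number of components are fixed, the mixing proportions and the distances between means are bounded below, and the covariance eigenvalues are mutually comparable and bounded above. The proof gives the stronger bound $O(e\log^2(1/e))$, and a two-component example attains this order. When EM converges to a consistent estimate, the same upper bound holds for its asymptotic convergence rate.

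## 1 Introduction

The EM algorithm generally converges linearly, at a rate set by the fraction of information that is missing from the data (Dempster, Laird, & Rubin, 1977). In a mixture, the missing data are the component labels. One therefore expects fast convergence when the labels are nearly determined by the observations (Redner & Walker, 1984).

Xu and Jordan (1996) studied this effect for gaussian mixtures by writing a variant of the EM step as the gradient of the log-likelihood multiplied by an explicit matrix $P$. The local rate is then controlled by $PH$, where $H$ is the Hessian. Xu (1997) showed that ordinary EM has the same local rate. Ma, Xu, and Jordan (2000) proved, under three regularity conditions, that the large-sample limit of $PH$ is $F+o(e^{0.5-\varepsilon})$. Here $e$ is the overlap, and $F$ acts as $-I$ on all admissible directions, as in Newton's method.

The overlap approach was later applied to exponential families (Ma & Xu, 2005), to contraction of the EM map (Ma & Fu, 2005), and to mixtures of experts (Yang & Ma, 2011). Another line of work obtains basins of attraction and finite-sample guarantees from the separation of the means (e.g., Balakrishnan, Wainwright, & Yu, 2017; Zhao, Li, & Sun, 2020; Kwon & Caramanis, 2020; Bing, Kong, & Li, 2025). Its gaussian mixture results concern spherical or shared covariance matrices and do not contain the overlap theorem. We know of no earlier simplification of that theorem's proof.

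The original proof treats $PH$ block by block. It applies the Cauchy-Schwarz inequality with moments taken under the whole mixture, which produces factors that diverge as the means separate or the covariances shrink. Absorbing these factors takes three classes of polynomial functions, a second, geometric measure of overlap, and gaussian tail estimates that compare the two measures.

In this article, the divergent factors never arise, so none of that apparatus is needed. We start from the missing information principle (Orchard & Woodbury, 1972; Louis, 1982), which expresses the whole error as a sum over pairs of components. Two observations then finish the proof. First, by the triangle inequality, no point is close to both means of a pair, and this makes the scale of the covariances cancel pointwise. Second, if the posterior weights are kept inside the moments, only moments of a standard normal vector occur. The idea of splitting off the overlap by an integral inequality comes from Ma et al. (2000). Using Hölder's inequality with a logarithmic exponent, a standard device, improves their bound to $O(e\log^2(1/e))$ under the same conditions.

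Section 2 sets up the matrices, and section 3 states the theorem. The two observations are the lemmas of section 4, and section 5 combines them. Section 6 concludes. The appendix, on which the theorem does not depend, derives the convergence rate and the example.

## 2 The EM Iteration and the Hessian of the Log-Likelihood

Let $p_j$ be the gaussian density on $\mathbb R^d$ with mean $m_j$ and positive definite covariance matrix $\Sigma_j$. For $K\ge2$ and positive proportions $\mathcal A=[\alpha_1,\dots,\alpha_K]^T$ summing to one, define the mixture density, the posterior probabilities, and the standardized residuals by

$$
p(x)=\sum_{j=1}^K\alpha_jp_j(x),\qquad h_j(x)=\frac{\alpha_jp_j(x)}{p(x)},\qquad z_j(x)=\Sigma_j^{-1/2}(x-m_j).
$$

The parameter vector $\Theta$ lists $\mathcal A$, then $m_1,\dots,m_K$, then $\mathrm{vec}[\Sigma_1],\dots,\mathrm{vec}[\Sigma_K]$, where vec stacks columns. We use the Euclidean norm for vectors and the operator norm for matrices.

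Given data $x^{(1)},\dots,x^{(N)}$, put $l(\Theta)=\sum_t\log p(x^{(t)})$ and $n_j=\sum_th_j(x^{(t)})$. One EM step is

$$
\alpha_j^+=\frac{n_j}{N},\qquad m_j^+=\frac1{n_j}\sum_th_j(x^{(t)})\,x^{(t)},\qquad
\Sigma_j^+=\frac1{n_j}\sum_th_j(x^{(t)})(x^{(t)}-m_j^+)(x^{(t)}-m_j^+)^T.
$$

The variant of Xu and Jordan (1996), called VEM, uses $m_j$ in place of $m_j^+$ in the last formula. It can be written as $\Theta^+=\Theta+P(\Theta)\nabla l(\Theta)$, with the block diagonal matrix

$$
P(\Theta)=\mathrm{diag}\left[\frac{\mathrm{diag}[\mathcal A]-\mathcal A\mathcal A^T}{N},\ \Big(\frac{\Sigma_j}{n_j}\Big)_{j=1}^K,\ \Big(\frac{2\,\Sigma_j\otimes\Sigma_j}{n_j}\Big)_{j=1}^K\right].\tag{2.1}
$$

To describe the Hessian $H(\Theta)=\nabla^2l(\Theta)$, let $s_j(x)$ and $D_j(x)$ be the gradient and the Hessian of $\log(\alpha_jp_j(x))$ with respect to $\Theta$. The vector $s_j$ vanishes outside the positions of $\alpha_j$, $m_j$, and $\Sigma_j$, where it equals

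$$
\frac1{\alpha_j},\qquad \Sigma_j^{-1/2}z_j,\qquad \frac12\mathrm{vec}\big[\Sigma_j^{-1/2}(z_jz_j^T-I)\Sigma_j^{-1/2}\big].\tag{2.2}
$$

With $U_j=\Sigma_j^{-1/2}z_jz_j^T\Sigma_j^{-1/2}$, the corresponding diagonal blocks of $D_j$ are

$$
-\frac1{\alpha_j^2},\qquad-\Sigma_j^{-1},\qquad\frac12\big(\Sigma_j^{-1}\otimes\Sigma_j^{-1}-\Sigma_j^{-1}\otimes U_j-U_j\otimes\Sigma_j^{-1}\big).\tag{2.3}
$$

The only other nonzero blocks of $D_j$ are the $(m_j,\Sigma_j)$ block $-(\Sigma_j^{-1/2}z_j)^T\otimes\Sigma_j^{-1}$ and its transpose, both linear in $z_j$. As in Ma et al. (2000), all $K$ proportions and all $d^2$ entries of each covariance matrix count as coordinates. The Kronecker expressions, obtained by differentiating along symmetric directions, are used on all of $\mathbb R^{d^2}$.

Since $\nabla\log p=\bar s:=\sum_jh_js_j$ and $\nabla h_j=h_j(s_j-\bar s)$, we have $\nabla^2\log p=\sum_jh_jD_j+\sum_jh_js_js_j^T-\bar s\bar s^T$. Because $\sum_jh_j=1$, this is

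$$
\nabla^2\log p=\sum_jh_jD_j+\sum_{i<j}h_ih_j\,(s_i-s_j)(s_i-s_j)^T.\tag{2.4}
$$

Equation 2.4 is the identity of Louis (1982), with the posterior covariance of the score written as a sum over pairs. Summing it over the data gives $H$. (The blocks displayed by Ma et al., 2000, differ in the sign of the overlap term between covariances and in the arrangement of the term linear in $z_j$. Neither affects the absolute value of any entry of the error matrix bounded below.)

Finally, with $\mathbf 1=[1,\dots,1]^T$, put

$$
F=\begin{pmatrix}-I_K+\mathcal A\mathbf 1^T&0\\0&-I_{K(d+d^2)}\end{pmatrix}.\tag{2.5}
$$

## 3 The Main Theorem

From now on, the data are drawn independently from the mixture with parameter $\Theta^*$, and $E$ denotes expectation under that mixture. All quantities are evaluated at $\Theta^*$ unless another argument is shown. The overlap of Ma et al. (2000) is

$$
e=e(\Theta^*)=\max_{i,j}E\,\big|(\delta_{ij}-h_i)h_j\big|,
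$$

where $\delta_{ij}$ is the Kronecker delta. For $i\ne j$ we have $0<h_ih_j\le h_i(1-h_i)\le1/4$, so

$$
0<E[h_ih_j]\le e\le1/4.\tag{3.1}
$$

Fix positive constants $\alpha,\beta,B,T$, and let $\lambda$ be the largest eigenvalue among $\Sigma_1,\dots,\Sigma_K$. We assume the following.

**Condition 1:** $\alpha_j\ge\alpha$ for every $j$.

**Condition 2:** Every eigenvalue of every $\Sigma_j$ lies in $[\beta\lambda,\lambda]$, and $\lambda\le B$.

**Condition 3:** $\|m_i-m_j\|\ge T$ whenever $i\ne j$.

All of these are assumed by Ma et al. (2000), who introduce $B$ and $T$ in the text of their second and third conditions. They also require that the distances between means be of comparable size and that diverging means take different directions. We need neither requirement.

**Theorem 1.** *Let the data be i.i.d. from a mixture of $K\ge2$ gaussians on $\mathbb R^d$ whose parameter $\Theta^*$ satisfies conditions 1–3. Then $J=\lim_{N\to\infty}P(\Theta^*)H(\Theta^*)$ exists almost surely, and*

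$$
\|J-F\|\le C\,e\log^2(1/e),\tag{3.2}
$$

*where $C$ depends only on $K,d,\alpha,\beta,B,T$. In particular, for every $\varepsilon>0$, as $e\to0$ we have $J=F+o(e^{1-\varepsilon})$, and hence $J=F+o(e^{0.5-\varepsilon})$.*

The last assertion is theorem 1 of Ma et al. (2000). Under the consistency assumption that they also make, the theorem bounds the convergence rate.

**Corollary 1.** *In the setting of theorem 1, suppose that almost surely the EM or VEM iterates $\Theta^{(k)}$ converge to a point $\hat\Theta_N$ for all large $N$, and that $\hat\Theta_N\to\Theta^*$. Then almost surely, with $0/0$ read as $0$,*

$$
\limsup_{N\to\infty}\ \limsup_{k\to\infty}\frac{\|\Theta^{(k+1)}-\hat\Theta_N\|}{\|\Theta^{(k)}-\hat\Theta_N\|}\le C\,e\log^2(1/e).
$$

## 4 Lemmas

We write $u\lesssim v$ if $u\le cv$ for a constant $c$ depending only on $K,d,\alpha,\beta,B,T$. Let $Z$ be a standard normal vector in $\mathbb R^d$. Since $h_jp=\alpha_jp_j$, every polynomial $f$ satisfies

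$$
E[h_jf(z_j)]=\alpha_jE[f(Z)].\tag{4.1}
$$

In particular, $n_j/N\to\alpha_j$ almost surely, so $NP(\Theta^*)$ converges to

$$
\bar P=\mathrm{diag}\left[\mathrm{diag}[\mathcal A]-\mathcal A\mathcal A^T,\ \Big(\frac{\Sigma_j}{\alpha_j}\Big)_{j=1}^K,\ \Big(\frac{2\,\Sigma_j\otimes\Sigma_j}{\alpha_j}\Big)_{j=1}^K\right].\tag{4.2}
$$

For $i\neq j$, put $\rho_{ij}(x)=\max\{\|z_i(x)\|,\|z_j(x)\|\}$.

**Lemma 1.** *Under conditions 1–3, for $i\ne j$ and every $x$,*

$$
\|\bar P(s_i-s_j)\|\,\|s_i-s_j\|\lesssim\rho_{ij}^4.
$$

**Proof.** Write $\rho=\rho_{ij}$, $a=\rho\sqrt\lambda$, and $b=\rho/\sqrt\lambda$. The triangle inequality gives

$$
T\le\|x-m_i\|+\|x-m_j\|\le2a.
$$

Since $\lambda\le B$, each of $a$, $\rho=a/\sqrt\lambda$, and $b=a/\lambda$ is bounded below by a positive constant. In particular, $\|z_kz_k^T-I\|\le\rho^2+1\lesssim\rho^2$ for $k\in\{i,j\}$.

The nonzero blocks of $s_k$ are listed in equation 2.2. With $u_k$ the $k$th coordinate vector of $\mathbb R^K$, those of $\bar Ps_k$ are

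$$
u_k-\mathcal A,\qquad\frac1{\alpha_k}\Sigma_k^{1/2}z_k,\qquad\frac1{\alpha_k}\mathrm{vec}\big[\Sigma_k^{1/2}(z_kz_k^T-I)\Sigma_k^{1/2}\big].
$$

Conditions 1 and 2 therefore give

$$
\|\bar Ps_k\|\lesssim1+a+a^2\lesssim a^2,\qquad\|s_k\|\lesssim1+b+b^2\lesssim b^2.
$$

The lemma follows because $a^2b^2=\rho^4$. ∎

**Lemma 2.** *For $i\ne j$, we have $E[h_ih_j\rho_{ij}^4]\lesssim e\log^2(1/e)$.*

**Proof.** Let $q\ge2$ be an integer. Since $h_i,h_j\le1$, equation 4.1 gives

$$
E[h_ih_j\rho_{ij}^{4q}]\le E[h_i\|z_i\|^{4q}]+E[h_j\|z_j\|^{4q}]=(\alpha_i+\alpha_j)E\|Z\|^{4q}\le(d+4q)^{2q},
$$

where we used the chi-square moment $E\|Z\|^{4q}=d(d+2)\cdots(d+4q-2)$. By Hölder's inequality and equation 3.1,

$$
E[h_ih_j\rho_{ij}^4]\le\big(E[h_ih_j]\big)^{1-1/q}\big(E[h_ih_j\rho_{ij}^{4q}]\big)^{1/q}\le(d+4q)^2e^{1-1/q}.\tag{4.3}
$$

Take $q=\lceil\log_2(1/e)\rceil$. Then $e^{-1/q}\le2$, and $2\le q\le2\log_2(1/e)$ because $e\le1/4$. ∎

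For the original exponent alone, it is enough to take $q=2$ in equation 4.3.

## 5 Proof of Theorem 1

The entries of $\nabla^2\log p$ are bounded by a polynomial in $\|x\|$, so the strong law of large numbers gives $H/N\to E[\nabla^2\log p]$. Hence, almost surely,

$$
PH=(NP)(H/N)\to J=\bar P\,E[\nabla^2\log p].
$$

Consider the first sum in equation 2.4. By equation 4.1, we have $E[h_j]=\alpha_j$, $E[h_jz_j]=0$, and $E[h_jU_j]=\alpha_j\Sigma_j^{-1}$. The off-diagonal blocks therefore have expectation zero, and equation 2.3 gives

$$
\sum_jE[h_jD_j]=-\mathrm{diag}\left[\mathrm{diag}[\mathcal A]^{-1},\ \big(\alpha_j\Sigma_j^{-1}\big)_{j=1}^K,\ \Big(\frac{\alpha_j}2\Sigma_j^{-1}\otimes\Sigma_j^{-1}\Big)_{j=1}^K\right].
$$

Multiplying this matrix on the left by $\bar P$ gives exactly $F$. Thus,

$$
J-F=\sum_{i<j}E\big[h_ih_j\,\bar P(s_i-s_j)(s_i-s_j)^T\big].\tag{5.1}
$$

Since $\|uv^T\|=\|u\|\,\|v\|$, lemmas 1 and 2 yield

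$$
\|J-F\|\lesssim\sum_{i<j}E[h_ih_j\rho_{ij}^4]\lesssim e\log^2(1/e).
$$

This is equation 3.2. The remaining assertions hold because $e^{\varepsilon}\log^2(1/e)\to0$ as $e\to0$. ∎

## 6 Conclusions

The difference between EM and a Newton step is measured by the missing information, which is a sum over pairs of components. Under conditions 1–3, each pair contributes at most a constant times a fourth moment of standardized residuals, weighted by the product of the two posterior probabilities. The weight has total mass at most $e$, and the moment costs a further factor of at most order $\log^2(1/e)$. This proves the theorem of Ma et al. (2000) with a better exponent and fewer assumptions on the means. Like the original result, it is local and asymptotic in the sample size, and it does not estimate the basin of attraction.

## Appendix

**Proof of Corollary 1.** Let $\mathcal R$ be the space of parameter directions whose $\mathcal A$ block sums to zero and whose covariance blocks are symmetric. Differences of admissible parameters lie in $\mathcal R$, and $I+F$ vanishes on $\mathcal R$.

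For large $N$, the point $\hat\Theta=\hat\Theta_N$ has positive proportions and positive definite covariance matrices. The update map is then smooth near $\hat\Theta$ and fixes it. By the fixed-point equations, $g=\nabla l(\hat\Theta)$ has $\mathcal A$ block $N\mathbf 1$ and all other blocks zero. Thus $P(\Theta)g=0$ whenever the proportions in $\Theta$ sum to one, and the VEM map equals $\Theta+P(\Theta)(\nabla l(\Theta)-g)$. Its differential at $\hat\Theta$ along $\mathcal R$ is $I+P(\hat\Theta)H(\hat\Theta)$.

The EM covariance update differs from that of VEM by $-(m_j^+-m_j)(m_j^+-m_j)^T$, which is of second order at $\hat\Theta$. The two maps therefore have the same differential (compare Xu, 1997). It follows that the inner limit superior in the corollary is at most $\|P(\hat\Theta)H(\hat\Theta)-F\|$.

Finally, we use the uniform strong law of large numbers (Jennrich, 1969): if a function is measurable in $x$, continuous in a parameter ranging over a compact set, and dominated by an integrable function of $x$, then its sample averages converge almost surely to its expectation, uniformly in the parameter. On a small compact neighborhood of $\Theta^*$, both $h_j$ and $\nabla^2\log p$ are continuous in $\Theta$ and dominated by one polynomial in $\|x\|$. Their expectations are continuous by dominated convergence. Hence $P(\hat\Theta_N)H(\hat\Theta_N)\to J$, and theorem 1 applies. ∎

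**An Example Attaining the Order in Equation 3.2.** Take $K=2$, $d=1$, equal proportions, unit variances, and means $\pm\mu$ with $\mu\ge1$. Conditions 1–3 hold with fixed constants, and $e=E[h_1h_2]$.

By equation 5.1, the diagonal entry of $J-F$ at the position of $\Sigma_k$ is $E[h_1h_2(z_k^2-1)^2]$. Since $\rho_{12}\ge\mu$ everywhere, these two entries sum to at least $e(\mu^2-1)^2$. Therefore,

$$
\|J-F\|\ge\tfrac12e(\mu^2-1)^2.
$$

The function $h_1h_2p=p_1p_2/(2p_1+2p_2)$ lies between $\frac14\min\{p_1,p_2\}$ and $\frac12\min\{p_1,p_2\}$. Integration gives $\frac12\Phi(-\mu)\le e\le\Phi(-\mu)$, where $\Phi$ is the standard normal distribution function. As $\mu\to\infty$, we thus have $e\to0$ and $\log(1/e)\sim\mu^2/2$. Consequently, $\|J-F\|\ge e\log^2(1/e)$ for all large $\mu$.
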